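# Heterogeneity Helps: Federated Ensemble Distillation with Global Convergence Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated ensemble distillation averages the predictions of the clients' models and fits a student to them on unlabeled data. Existing non-convex analyses treat both distillation and client heterogeneity as errors, and guarantee only stationary points. We prove that the two together give **global** optimization. For a two-layer adapter and sufficiently diverse clients, ensemble distillation reaches and keeps excess loss $\varepsilon$ after $\mathrm{poly}(1/\varepsilon)$ rounds. This holds from any initialization, even a single neuron, with constant step sizes and no injected noise. The distillation data may be out-of-domain. For a class of analytic activations, polynomial width suffices when the neurons lie in a subspace of fixed dimension. We also give a two-client problem that ensemble distillation solves with polynomial width and rounds, independent of the input dimension. On this problem, federated averaging with any number of local steps and centralized gradient descent both keep nearly trivial error forever.

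## 1. Introduction

A federated server can merge client models in two ways. Federated averaging (FedAvg) [17] averages their parameters. Ensemble distillation [14, 15] averages their logits on an unlabeled dataset and trains a student on the result. In PerAda, Xie et al. [26] apply the second method to adapters on a frozen backbone, with distillation data from another domain. In their CIFAR-10 comparison of full global models, distillation gains about five points over FedAvg. Methods designed to correct client drift gain at most about one.

Their theory does not account for such a gain. The convergence theorem of [26] takes a total server step of order $1/T$ per round, so that distillation is a vanishing perturbation of FedAvg. It guarantees a stationary point, with a bound that worsens as clients become more diverse. Its generalization bound pays the total variation distance between the distillation and target distributions. This leaves a basic question: *can ensemble distillation on out-of-domain data learn something that parameter averaging cannot, and by what mechanism?*

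**Our Approach.** Suppose $M$ clients move the same neuron in different directions. Parameter averaging keeps one neuron at the mean position. The logit ensemble keeps all $M$ copies, and we show that an accurate student must retain them too. Each neuron thus has descendants along every sequence of clients. Diverse clients carry a few descendants across barriers of the pooled loss, and training the output weights amplifies the useful ones. In summary,

- Our main result (Theorem 2) is last-iterate global convergence of federated ensemble distillation in polynomially many rounds. It uses a *lower* bound on client diversity.
- We show that fitting the ensemble on out-of-domain data gives the accuracy that Theorem 2 requires, with no term for the distance between domains (Theorem 1).
- We separate ensemble distillation from FedAvg and from centralized gradient descent (Theorem 3).

## 2. Related Work

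**Theory of Federated Distillation.** Recent non-convex analyses [1, 18], like [26], establish stationarity. For kernel regression, Afonin and Karimireddy [2] show how heterogeneity harms distillation, and Park et al. [21] obtain nearly centralized rates under a bounded density ratio. Jang et al. [13] study optimal ensemble weights. Allen-Zhu and Li [3] prove a benefit of distilling independently initialized networks trained on the same data. Collins et al. [8] show that client diversity lets FedAvg learn a linear representation. We know of no earlier global convergence theorem for federated distillation with trained features.

**Global Optimization of Two-Layer Networks.** Noiseless results require an initialization that already covers parameter space [6, 7]. Langevin methods inject isotropic noise, and their general rates are exponential in the inverse temperature [19, 20]. The closest result is that of Wei et al. [25], who obtain polynomial time at infinite width by continually adding uniformly random neurons. We borrow their observation that a useful neuron must grow unless the model changes. Our client update is a simplex version of Chizat's conic gradient descent [6], including its two time scales. In our setting all new neurons come from client gradient steps. The resulting dynamics resemble selection–mutation models [9].

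**Determining a Network from Samples.** Sontag [24] and Grohs and Trödler [11] compare models of a fixed size on finitely many inputs. Our teacher is wider than our student, so we compare distributions of neurons by a classical moment argument. Our width reduction is Carathéodory recombination, as used in [16].

## 3. Preliminaries and Challenges

An adapter has neurons $\theta_i$ in a compact convex set $\Theta\subset\mathbb R^d$ and output weights $p_i\ge0$ with $\sum_i p_i=1$. We identify it with $\rho=\sum_i p_i\delta_{\theta_i}$. It adds
$$f_\rho(x)=\int\phi(\theta,x)\,d\rho(\theta)$$
to the scalar logit of a frozen backbone. The main example is $\phi(\theta,x)=\sigma(\theta\cdot x)$, but Theorem 2 allows any smooth unit $\phi$.

Let $\|\cdot\|$ be the $L^2$ norm of the pooled input distribution. Client $m$ has a differentiable loss $\mathcal L_m(f)$, empirical or population, which absorbs the backbone. With a regularizer $\omega$, define
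$$\mathcal L=\frac1M\sum_{m=1}^M\mathcal L_m,\qquad F(\rho)=\mathcal L(f_\rho)+\int\omega\,d\rho,\qquad F^*=\inf_\rho F(\rho).$$
The infimum is over all probability measures on $\Theta$, and so covers adapters of every width. The **potential** of client $m$ and its centered version are
$$V_{m,\rho}(\theta)=\langle\nabla\mathcal L_m(f_\rho),\phi(\theta,\cdot)\rangle+\omega(\theta),\qquad U_{m,\rho}=V_{m,\rho}-\int V_{m,\rho}\,d\rho .$$
Their averages over clients are $V_\rho$ and $U_\rho$. The derivatives of $F$ in $p_i$ and $\theta_i$ are $V_\rho(\theta_i)$ and $p_i\nabla V_\rho(\theta_i)$.

The objective is non-convex in the neurons, and proving global convergence raises two challenges.

(1) **Rare descendants.** With step size $\beta$, the descendants that cross a barrier can have total weight $e^{-\Omega(1/\beta)}$. They need at least order $1/\beta$ rounds to matter, and must survive every distillation in between.

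(2) **A moving landscape.** Client disagreement can raise the loss by order $\beta^2$ per round. The usual descent estimate then allows the model to change by a constant before these descendants mature, at which point they may no longer be useful.

## 4. Method

**Client Update.** Clients alternate between the two layers. Let $(\alpha_t,\beta_t)=(\alpha,0)$ for even $t$ and $(0,\beta)$ for odd $t$.

> **Algorithm 1: Federated ensemble distillation**
>
> **Input:** an adapter $\rho_0$ and unlabeled inputs $x_1,\dots,x_n$.
>
> For $t=0,1,2,\dots$:
> 1. The server broadcasts $\rho_t$.
> 2. Each client $m$ returns the adapter $\rho_{m,t}$ obtained by
> $$p_i\leftarrow p_i\big(1-\alpha_tU_{m,\rho_t}(\theta_i)\big),\qquad \theta_i\leftarrow\theta_i-\beta_t\nabla V_{m,\rho_t}(\theta_i).$$
> 3. The server fits a student $\rho_{t+1}$ on $\Theta$ to the averaged logits $\frac1M\sum_m f_{\rho_{m,t}}(x_j)$, $j\le n$.

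Replacing Step 3 by parameter averaging gives exactly centralized gradient descent with the same update rule. Any advantage over that method therefore comes from something other than drift correction.

**Server Distillation.** The averaged logits are those of the adapter $\bar\rho_t=\frac1M\sum_m\rho_{m,t}$. By Carathéodory's theorem in $\mathbb R^n$, some reweighting of at most $n+1$ of its neurons reproduces all $n$ logits, and it can be found by linear algebra. Hence every minimizer of the squared or KL distillation loss at width $n+1$ matches these logits exactly. Our analysis uses the following property of the student.

**Definition 1.** Measures $\rho,\rho'$ are **$(b,\delta)$-close** if they have a coupling $(\theta,\theta')$ with $\Pr(|\theta-\theta'|>b)\le\delta$.

## 5. Guarantees for Out-of-Domain Distillation

This section answers the question: *what does matching the ensemble on unrelated inputs force the student to preserve?*

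**Theorem 1 (Distillation preserves neurons).** *Let $\phi(\theta,x)=\sigma(\theta\cdot x)$, where $\sigma$ is real-analytic on $\mathbb R$ and $\sigma^{(j)}(0)\ne0$ for all $j\ge1$. Let $x_1,x_2,\dots$ be independent draws from any distribution $\nu$ with a density, and let $b,\delta\in(0,1)$.*

*(i) Almost surely there are $n$ and $\eta>0$ such that all probability measures $\rho,\rho'$ on $\Theta$ with*
$$\max_{j\le n}|f_\rho(x_j)-f_{\rho'}(x_j)|\le\eta$$
*are $(b,\delta)$-close.*

*(ii) Suppose also that $\Theta$ lies in the ball of radius $L\ge2$ of a $k$-dimensional subspace $S$, and that $L^{-j}\le|\sigma^{(j)}(0)|\le L^j$ for all $j\geq1$. Suppose the projection $x_S$ of $x\sim\nu$ has density at most $L$ and $\mathbb E|x_S|\le L$. For fixed $k$, the conclusion of (i) holds with probability $1-p$, with $n$ and $\log(1/\eta)$ polynomial in $L$, $1/b$, $\log(1/\delta)$ and $\log(1/p)$.*

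**Remark 1.** (1) **Distillation data.** The support of $\nu$ may be disjoint from all client data, and one sample serves every round. (2) **Activations.** Part (i) covers tanh, softplus, GELU and SiLU with a fixed bias, for all but countably many biases. Indeed, each derivative of a non-polynomial analytic function has countably many zeros.

## 6. Global Convergence Guarantees

Let $\mathcal P_0=\{\rho:F(\rho)\le F(\rho_0)+1\}$, and fix $L\ge2$ and $\gamma\in(0,1]$.

**Assumption 1 (Smoothness).** On $\Theta$ we have $|\theta|\le L$, and $\theta\mapsto\phi(\theta,\cdot)$ is bounded by $L$ and $L$-Lipschitz in $\|\cdot\|$. The loss $\mathcal L$ is $L$-smooth and $1/L$-strongly convex *in the prediction* on the set $\{f_\rho\}$. Both $V_{m,\rho}(\theta)$ and $\nabla V_{m,\rho}(\theta)$ are bounded by $L$ and are $L$-Lipschitz in $\theta$ and in $f_\rho$.

**Assumption 2 (Confinement).** We have $\theta-\beta\nabla V_{m,\rho}(\theta)\in\Theta$ for all $m$, $\theta\in\Theta$, $\rho\in\mathcal P_0$ and $0\le\beta\le1/L$.

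**Assumption 3 (Sufficient Diversity).** For every $\rho\in\mathcal P_0$, the potential $V_\rho$ has a minimizer $\theta^*$ on $\Theta$ such that
$$\max_{m}\,\langle\nabla V_{m,\rho}(\theta),\theta-\theta^*\rangle\ge\gamma|\theta-\theta^*|^2\qquad\text{for all }\theta\in\Theta .$$

Assumption 1 covers the squared loss, and the logistic loss with bounded logits. Assumption 2 is typically provided by weight decay.

In Assumption 3 the helpful client may change from point to point, and the algorithm is never told which one it is. The pooled potential may have any number of spurious minima. The following sufficient condition does not refer to a minimizer.

**Proposition 1.** *Let $\omega(\theta)=\lambda|\theta|^2/2$ with $0<\lambda\le1$. Suppose that for every $\rho\in\mathcal P_0$, the values of $\nabla(V_\rho-\omega)$ on $\Theta$ have diameter at most $G$, and*
$$\max_m\,\langle\nabla V_{m,\rho}(\theta)-\nabla V_\rho(\theta),v\rangle\ge G|v|\qquad\text{for all }\theta\in\Theta,\ v\in\Theta-\Theta .$$
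*Then Assumption 3 holds with $\gamma=\lambda$.*

**Theorem 2 (Global convergence).** *Let Assumptions 1–3 hold, let $0<\varepsilon\le1/2$, and put*
$$K=\frac{\log(3M)\log(3/\varepsilon)}{\gamma\varepsilon}.$$
*There is a constant $C_0$, polynomial in $L$, with the following property. Run Algorithm 1 with $\alpha=1/(64L^5)$ and $0<\beta\le1/(C_0K^5)$. Suppose each student $\rho_{t+1}$ is $(\beta^2,\delta)$-close to $\bar\rho_t$, where $\delta=(3M)^{-C_0K/\beta}$. Then*
$$F(\rho_t)\le F^*+2\varepsilon\qquad\text{for every }t\ge C_0K^5/\beta .$$
*With the largest allowed $\beta$, this takes $C_0^2K^{10}$ rounds.*

Combining the two theorems removes the hypothesis on the student.

**Corollary 1.** *Under the hypotheses of Theorem 1(i) and Assumptions 1–3, almost surely, for all large $n$, the conclusion of Theorem 2 holds for every server that minimizes the distillation loss at width $n+1$. Under the hypotheses of Theorem 1(ii), with $k$ fixed and the largest allowed $\beta$, it holds with probability $0.99$ for $n=\mathrm{poly}(L,K)$.*

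**Remark 2.** (1) **Initialization.** The initial adapter may be a single neuron. (2) **Dimension.** The number of rounds depends on $d$ only through $L$ and $\gamma$. (3) **Need for diversity.** Some reachability condition is necessary. If every client's step preserves a closed set containing the initial neurons, the exact ensemble never leaves that set. (4) **Main step.** Lemma 3 resolves the second challenge of Section 3. It compares the algorithm with the descendants of its own earlier iterate, and shows that a nearly constant loss forces a nearly constant prediction.

## 7. Separation from Parameter Averaging

Let $x\sim\mathcal N(0,I_d)$, and let $z=u\cdot x$ for an unknown unit vector $u$. For a parameter $R$, put $B=R^4$, $\lambda=R^{-11}$ and $\zeta=20/B$. The neuron is $\sigma(\theta\cdot x)$, where $\sigma$ consists of a skip connection and a periodic branch:
$$\sigma(s)=s+\psi(s/B),\qquad\psi(s)=\sin s+\cos s-\cos2s .$$
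There are two clients, with labels
$$y_\pm(x)=h(x)\pm\zeta z,\qquad h(x)=\cos(Rz)-\cos(2Rz).$$
They use $\mathcal L_\pm(f)=\frac12\|f-y_\pm\|^2$ and $\omega(\theta)=\lambda|\theta|^2/2$. The zero predictor has error $\|h\|^2=1-O(e^{-R^2/2})\le1$.

**Theorem 3 (Separation).** *The following holds for all $R$ above an absolute constant, all $d\ge1$ and all $u$.*

*(i) Start Algorithm 1 from one neuron at the origin. Draw $n=\mathrm{poly}(R)$ distillation inputs from $\mathcal N(0,I_d/4)$. In each round let the server return any zero-loss student made of at most $n+1$ teacher neurons. For suitable constant step sizes, with probability $0.99$,*
$$\|f_{\rho_t}-h\|^2\le2/R\qquad\text{for every }t\ge\mathrm{poly}(R).$$
*The polynomials and step sizes do not depend on $d$ or $u$.*

*(ii) Start from any adapter, of any width, with all $|\theta_i|\le2$. Apply any finite sequence of the following operations:*

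- *a neuron update of either client, with any step size in $[0,1]$;*
- *replacement of the output weights by any probability vector;*
- *a convex combination of the parameters of models obtained so far.*

*Every resulting model satisfies $\|f-h\|^2\ge1-1/R$.*

**Remark 3.** (1) **Baselines.** Part (ii) covers FedAvg with these client updates, for any number of local steps and any participation pattern. It also covers standalone training, sequential training across clients, and centralized gradient descent. (2) **Heterogeneity is the cause.** The proof of (ii) also applies when $\zeta=0$. The exact ensemble then equals the common client model and is trapped as well. (3) **The pooled problem.** The target is a periodic function of a hidden projection. Shamir [23] showed that such targets are exponentially hard in $\min(d,R^2)$ for methods that see only approximate gradients of the pooled loss.

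## 8. Conclusion

With sufficiently diverse clients, federated ensemble distillation is a global optimization method. It can succeed where FedAvg and centralized gradient descent fail, using only out-of-domain unlabeled data.

The result has limits. It assumes full participation, exact local gradients and alternating layer updates. The polynomial width bound is for fixed $k$. The server must fit the logits to polynomially many bits, which linear algebra achieves but a few SGD steps from the parameter average need not. We therefore prove that the mechanism exists, without claiming that it explains the measured gains in [26].

# Appendix

Appendix A proves Theorem 1. Appendix B proves Proposition 1 and Theorem 2. Appendix C proves Theorem 3.

## A. Distillation Analysis

### A.1 Preliminaries

Write $A^b$ for the closed $b$-neighborhood of $A$. We use four classical results.

- **Strassen's theorem [10].** If compactly supported probability measures satisfy $\rho(A)\le\rho'(A^b)+\delta$ for every closed $A$, they are $(b,\delta)$-close.
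- **Remez inequality [4].** Let $\mathbb B\subset\mathbb R^k$ be a convex body, $E\subset\mathbb B$ have positive volume, and $P$ be a polynomial of degree at most $q$. Then $\sup_{\mathbb B}|P|\le(4k\operatorname{vol}\mathbb B/\operatorname{vol}E)^q\sup_E|P|$.
- **Net theorem [12].** For a class of VC dimension $v$, a sample of size $O(v+\log(1/p))$ meets every member of probability at least $1/2$, with probability $1-p$.
- **Bernstein's lemma [22].** A polynomial of degree at most $q$ bounded by $1$ on $[-1,1]$ is bounded by $3^q$ on the complex unit disc. By Cauchy's estimate, so are its coefficients.

### A.2 Proof of Theorem 1

**Part (i).** Almost surely the sample is dense in the support of $\nu$, which has positive volume. Suppose the claim fails. Then for each $n$ there are $\rho_n,\rho_n'$ that are not $(b,\delta)$-close, although their predictions agree within $1/n$ on $x_1,\dots,x_n$.

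Pass to weak subsequential limits $\rho,\rho'$. The analytic function $f_\rho-f_{\rho'}$ vanishes on the support of $\nu$, hence everywhere. Its Taylor coefficients at zero show that $\rho$ and $\rho'$ have equal moments, so $\rho=\rho'$. The Prokhorov distance between $\rho_n$ and $\rho_n'$ therefore tends to zero along the subsequence. Strassen's theorem gives a contradiction.

**Part (ii).** Identify $S$ with $\mathbb R^k$. Here $C$ denotes an absolute constant.

*From samples to moments.* Let $\mathbb B$ be the ball of radius $4L$, so that $\nu(\mathbb B)\ge3/4$. Let $P$ be the degree-$q$ Taylor polynomial of $f_\rho-f_{\rho'}$ at zero. For $q\ge CL^3$, the remainder on $\mathbb B$ is at most
$$2\sum_{j>q}\frac{(4L^3)^j}{j!}\le(CL^3/q)^q .$$
Put $\Lambda=16kL\operatorname{vol}\mathbb B$. If $P\neq0$, the Remez inequality shows that the subset of $\mathbb B$ where $|P|\le\frac12\Lambda^{-q}\sup_{\mathbb B}|P|$ has volume less than $1/(4L)$. Its complement in $\mathbb B$ thus has probability at least $1/2$.

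These complements form a class of VC dimension $O((q+1)^k)$. With probability $1-p$, a sample of size $n=O((q+1)^k+\log(1/p))$ meets all of them. Taking $\eta=q^{-q}$, we obtain
$$\sup_{\mathbb B}|P|\le2\Lambda^q\big(\eta+(CL^3/q)^q\big)\le6^{-q}$$
once $q$ exceeds a large multiple of $L^3\Lambda$. Apply Bernstein's lemma to $t\mapsto P(tv)$, for any unit vector $v$. This gives
$$\Big|\int(\theta\cdot v)^j\,d(\rho-\rho')\Big|\le j!\,L^j2^{-q}\qquad(1\le j\le q).$$

*From moments to closeness.* Let $\Omega\ge1$ and $r=\lfloor\sqrt q\rfloor$. By Taylor expansion, the characteristic functions of $\rho$ and $\rho'$ differ on the ball of radius $\Omega$ by at most
$$r(L\Omega)^r2^{-q}+\frac{2(L\Omega)^{r+1}}{(r+1)!}\le2^{-\sqrt q},$$
provided $q\ge(CL\Omega)^2$.

Let $Z\sim\mathcal N(0,I_k)$ and $\tau=b/\sqrt{8k\log(8k/\delta)}$, so that $\Pr(|\tau Z|>b/2)\le\delta/4$. Let $\tilde\rho,\tilde\rho'$ be the convolutions of $\rho,\rho'$ with the law of $\tau Z$. By Fourier inversion, their densities differ by at most
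$$\tau^{-k}\big(2^{-\sqrt q}+2\Pr(|Z|>\tau\Omega)\big).$$
Choose $\Omega$, and then $q$, so that this is at most $\delta/(2(2L+2)^k)$. For fixed $k$, both are polynomial in $L$, $1/b$ and $\log(1/\delta)$. For closed $A\subset\Theta$,
$$\rho(A)-\tfrac\delta4\le\tilde\rho(A^{b/2})\le\tilde\rho'(A^{b/2})+\tfrac\delta2\le\rho'(A^b)+\tfrac{3\delta}4 .$$
Strassen's theorem completes the proof. ∎

## B. Convergence Analysis

### B.1 Proof of Proposition 1

Let $\theta^*$ minimize $V_\rho$ on $\Theta$, and let $v=\theta-\theta^*$. Optimality gives $\langle\nabla V_\rho(\theta^*),v\rangle\ge0$. Hence $\langle\nabla V_\rho(\theta),v\rangle\ge\lambda|v|^2-G|v|$. Adding the hypothesis on the clients proves the claim. ∎

### B.2 Proof of Theorem 2

**Additional notations.** A subscript $t$ denotes evaluation at $\rho_t$, as in $F_t$, $f_t$, $V_t$, $U_t$ and $V_{m,t}$. Let $a_t^2=\int U_t^2\,d\rho_t$. The symbol $C$ denotes constants polynomial in $L$ that do not depend on $C_0$ or on $c_1$ below. Since $|U_t|\le2L$, we have $|\alpha U_t|\le1/2$. Set
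$$J=\Big\lceil\frac{2}{\beta\gamma}\log\frac{64L^2}{\varepsilon}\Big\rceil,\qquad N=2J\Big\lceil2+\frac{4\log(2M)}{\alpha\varepsilon}\Big\rceil,\qquad D=c_1K^{-4}.$$
Then $4\le N\beta\le CK$ and $K\ge1/(\gamma\varepsilon)$.

The constant $c_1=1/\mathrm{poly}(L)\le1$ is fixed in Lemma 4. We then take $C_0$ large enough that
$$\beta\le D,\qquad (L+3)\beta\le\tfrac12,\qquad(2M)^{2N}\delta\le\beta^2 .\tag{1}$$
One more requirement on $C_0$ appears at the end of the proof.

An **epoch** is an interval $[s_0,s_0+2N]$ with $s_0$ a multiple of $2N$. It is **quiet** if its iterates lie in $\mathcal P_0$ and their losses differ pairwise by at most $D$.

Smoothness and strong convexity give, for all $\rho,\rho'$,
$$\frac{\|f_{\rho'}-f_\rho\|^2}{2L}\le F(\rho')-F(\rho)-\int U_\rho\,d\rho'\le\frac L2\|f_{\rho'}-f_\rho\|^2 .\tag{2}$$
In particular,
$$F(\rho)-F^*\le-\min_\Theta U_\rho\le2L.\tag{3}$$

**Proof Outline.** The loss can increase only slowly (Lemma 1). The descendants of the current neurons cannot gain weight indefinitely, because total weight is one (Lemma 2). We use this fact twice. Applied to typical descendants, it shows that the prediction barely moves in a quiet epoch (Lemma 3). Applied to descendants steered toward $\theta^*$, it shows that a quiet epoch is nearly optimal (Lemma 4).

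**Supporting lemmas.**

**Lemma 1 (One round).** *If $\rho_t\in\mathcal P_0$, then*
$$F_{t+1}\le F_t-\tfrac12\alpha_ta_t^2+C\beta^2,\qquad\|f_{t+1}-f_t\|\le L\alpha_ta_t+C\beta .$$

*Proof.* For even $t$, we have $\bar\rho_t=(1-\alpha U_t)\rho_t$. Thus $\int U_t\,d\bar\rho_t=-\alpha a_t^2$ and $\|f_{\bar\rho_t}-f_t\|\le L\alpha a_t$. Apply (2), using $\alpha L^3\le1$.

For odd $t$, each neuron moves by at most $L\beta$, so $\|f_{\bar\rho_t}-f_t\|\le L^2\beta$. Its displacement averaged over clients is $-\beta\nabla V_t$. Hence
$$\int U_t\,d\bar\rho_t\le-\beta\int|\nabla V_t|^2d\rho_t+C\beta^2,$$
and (2) applies again.

Finally, the coupling of $\bar\rho_t$ and $\rho_{t+1}$ has mean distance at most $\beta^2+2L\delta\le C\beta^2$. So distillation changes both $f$ and $F$ by at most $C\beta^2$. ∎

A **lineage** starting at round $s$ is the random sequence
$$\theta_s\sim\rho_s,\qquad\bar\theta_t=\theta_t-\beta_t\nabla V_{m_t,t}(\theta_t),\qquad\theta_{t+1}\sim Q_t(\bar\theta_t,\cdot).$$
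Here $Q_t$ is the conditional law in the coupling of $\bar\rho_t$ and $\rho_{t+1}$. A round is *free* if $m_t$ is uniform and independent of the past. It is *steered* if $m_t$ is a prescribed function of $\theta_t$. Lineages are used only in the analysis. Define
$$\Gamma_t=\mathbb E\log\big(1-\alpha_tU_t(\theta_t)\big).$$

**Lemma 2 (Lineages).** *Suppose a lineage stays within a quiet epoch and is free except in $j$ prescribed rounds. Then for every round $t$ of the lineage,*
$$\sum_{r=s}^t\Gamma_r\le j\log M,\qquad\mathbb E|\theta_{t+1}-\bar\theta_t|\le C\beta^2 .$$

*Proof.* Let $W_t=\prod_{r=s}^{t-1}(1-\alpha_rU_r(\theta_r))$. For the entirely free lineage and any function $\chi$, induction gives
$$\mathbb E[W_t\chi(\theta_t)]=\int\chi\,d\rho_t,\qquad\mathbb E[W_{t+1}\chi(\bar\theta_t)]=\int\chi\,d\bar\rho_t .$$
In particular, $\mathbb EW_{t+1}=1$. Steering $j$ rounds multiplies the probability of each path by at most $M^j$. Thus $\mathbb EW_{t+1}\le M^j$ for the steered lineage, and Jensen's inequality gives the first claim.

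Since $W_{t+1}\ge2^{-2N}$, the law of $\bar\theta_t$ is at most $(2M)^{2N}\bar\rho_t$. By (1), the event $|\theta_{t+1}-\bar\theta_t|>\beta^2$ has probability at most $\beta^2$. The diameter of $\Theta$ is at most $2L$, which gives the second claim. ∎

**Lemma 3 (A quiet model barely moves).** *In a quiet epoch,*
$$\|f_t-f_{s_0}\|\le CK\sqrt D\qquad\text{for }s_0\le t\le s_0+N .$$

*Proof.* By Lemma 1, every round of the epoch satisfies
$$\alpha_ta_t^2\le CD,\qquad\|f_{t+1}-f_t\|^2\le CD.\tag{4}$$
For $s,t$ in the epoch, write
$$U_t-U_s=(V_t-V_s)-\int(V_t-V_s)\,d\rho_s+\int U_t\,d\rho_s .$$
Using (2) and $\|f_t-f_s\|\le2L$, we get
$$\sup_\Theta|U_t-U_s|\le D+2L^2\|f_t-f_s\|.\tag{5}$$

Fix an even $s\in[s_0,s_0+N]$ and take the free lineage from $s$. Put
$$X_t=\mathbb E|\theta_t-\theta_s|^2,\qquad\Delta_t=\|f_t-f_s\| .$$
In Steps 1 and 2, $t$ is even and $s\le t\le s_0+2N-2$.

*Step 1: movement of the lineage.* Expand the squared distance over two rounds. By Lemma 2, the two distillations contribute at most $C\beta^2$. The client step has conditional mean $-\beta\nabla V_{t+1}(\theta_{t+1})$. Therefore
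$$X_{t+2}\le X_t-2\beta\,\mathbb E\langle\nabla V_{t+1}(\theta_t),\theta_t-\theta_s\rangle+C\beta^2 .$$
By (4) and Young's inequality, replacing $V_{t+1}$ by $V_t$ costs at most $\beta X_t+C\beta D$. Smoothness of $V_t$ then gives
$$X_{t+2}\le\big(1+(L+1)\beta\big)X_t-2\beta\,\mathbb E\big[U_t(\theta_t)-U_t(\theta_s)\big]+C\beta D.\tag{6}$$

*Step 2: the two potential terms.* Since $\theta_s\sim\rho_s$, inequality (2) gives
$$\mathbb EU_t(\theta_s)\le D-\Delta_t^2/(2L).\tag{7}$$
As in [5], we use $\log(1+y)\ge y-y^2$ for $|y|\le1/2$ to obtain
$$\mathbb EU_t(\theta_t)\ge-\Gamma_t/\alpha-\alpha\,\mathbb EU_t(\theta_t)^2 .$$
By (5) and the Lipschitz property of $U_s$,
$$\mathbb EU_t(\theta_t)^2\le4\big(a_s^2+L^2X_t+D^2+4L^4\Delta_t^2\big).$$
With (4) and $\alpha=1/(64L^5)$, this yields
$$\mathbb EU_t(\theta_t)\ge-\Gamma_t/\alpha-X_t-\Delta_t^2/(4L)-CD.\tag{8}$$
Substituting (7) and (8) into (6),
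$$X_{t+2}\le\big(1+(L+3)\beta\big)X_t+\beta\Big(-\frac{\Delta_t^2}{2L}+\frac{2\Gamma_t}{\alpha}+CD\Big).\tag{9}$$

*Step 3: discounted summation.* Let
$$H=\Big\lceil\frac1{(L+3)\beta}\Big\rceil,\qquad w_j=\big(1+(L+3)\beta\big)^{-(j+1)} .$$
Then $4\le2H\le N$, and $e^{-2}\le w_j\le1$ for $j<H$. Multiply (9) at $t=s+2j$ by $w_j$ and sum over $0\le j<H$. The $X$ terms telescope, and $X_s=0$. Thus
$$\frac1{2L}\sum_jw_j\Delta_{s+2j}^2\le\frac2\alpha\sum_jw_j\Gamma_{s+2j}+CDH .$$
By Lemma 2, every partial sum of the $\Gamma_{s+2j}$ is nonpositive. The weights are positive and decreasing, so summation by parts gives $\sum_jw_j\Gamma_{s+2j}\le0$. Hence
$$\frac1H\sum_{j=0}^{H-1}\|f_{s+2j}-f_s\|^2\le CD.\tag{10}$$

*Step 4: chaining.* Let $s<s'\le s+H$ be even rounds in $[s_0,s_0+N]$. Their averages in (10) share at least $H/2$ rounds, so the triangle inequality gives $\|f_s-f_{s'}\|\le C\sqrt D$. At most $2N/H+1\le CK$ such steps connect $s_0$ to any even round in this interval. Odd rounds follow from (4). ∎

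**Lemma 4 (A quiet model is nearly optimal).** *If $c_1$ is small enough, every quiet epoch has $F_{s_0}<F^*+\varepsilon$.*

*Proof.* Write $s=s_0$, and suppose that $F_s\ge F^*+\varepsilon$. Let $\theta^*$ be given by Assumption 3 at $\rho_s$. By (3), $U_s(\theta^*)\le-\varepsilon$. By Lemma 3,
$$\xi:=\max_{s\le t\le s+N}\|f_t-f_s\|\le C\sqrt{c_1}/K .$$
Start a lineage at $s$. Steer its first $J$ odd rounds by choosing $m_t$ to maximize $\langle\nabla V_{m,s}(\theta_t),\theta_t-\theta^*\rangle$. Leave all other rounds free.

*Reaching $\theta^*$.* Let $Y_t=\mathbb E|\theta_t-\theta^*|^2$. An even round adds at most $C\beta^2$ to $Y_t$. In a steered round,
$$Y_{t+1}\le(1-2\beta\gamma)Y_t+2\beta L\xi\sqrt{Y_t}+C\beta^2\le(1-\beta\gamma)Y_t+\frac{\beta L^2\xi^2}{\gamma}+C\beta^2 .$$
Since $Y_s\le4L^2$, the choice of $J$ gives
$$Y_{s+2J}\le\Big(\frac{\varepsilon}{32L}\Big)^2+\frac{C\xi^2}{\gamma^2}+\frac{C\beta}{\gamma}.$$

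*Keeping a low potential.* Let $Z_t=\mathbb E[V_s(\theta_t)-V_s(\theta^*)]$. The quantity inside the expectation is nonnegative, and $Z_{s+2J}\le L\sqrt{Y_{s+2J}}$. An even round adds at most $C\beta^2$ to $Z_t$. In a free odd round, the inequality $-\langle a,a'\rangle\le|a-a'|^2/4$ gives
$$Z_{t+1}\le Z_t-\beta\,\mathbb E\langle\nabla V_s(\theta_t),\nabla V_t(\theta_t)\rangle+C\beta^2\le Z_t+C\beta(\xi^2+\beta).$$
Together with (5), this shows that for $s+2J\le t\le s+N$,
$$\mathbb E|U_t(\theta_t)-U_s(\theta^*)|\le\frac\varepsilon{32}+C\Big(\frac\xi\gamma+\sqrt{\frac\beta\gamma}+K\xi^2+K\beta+D\Big)\le\frac\varepsilon{32}+C\sqrt{c_1}\,\varepsilon .$$
The last step uses $K\ge1/(\gamma\varepsilon)$ and $\beta\le D=c_1K^{-4}$. Fix $c_1$ so that the right side is at most $\varepsilon/8$.

*Excess growth.* The function $y\mapsto\log(1-\alpha y)$ is $2\alpha$-Lipschitz on $[-2L,2L]$. So every even round in $[s+2J,s+N)$ satisfies
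$$\Gamma_t\ge\log(1+\alpha\varepsilon)-\alpha\varepsilon/4\ge\alpha\varepsilon/4 .$$
Each of the first $J$ even rounds has $\Gamma_t\ge-\log2$. Lemma 2 now gives
$$(N/2-J)\,\alpha\varepsilon/4\le J\log(2M),$$
which contradicts the definition of $N$. ∎

**Completing the proof of Theorem 2.** With the constant of Lemma 1, take $C_0$ large enough that $2NC\beta^2\le D/4$. This is possible because $N\beta\le CK$ and $\beta\le1/(C_0K^5)$.

Consider an epoch that starts with $F_{s_0}\le F_0+3/4$. By Lemma 1 and induction, its iterates stay in $\mathcal P_0$, and the loss increases by at most $D/4$ from any round to any later round of the epoch. There are two cases.

- The epoch decreases the loss by at least $D/4$.
- Otherwise all its losses lie in $[F_{s_0}-D/2,\,F_{s_0}+D/4]$. The epoch is then quiet, so by Lemma 4 it ends below $F^*+\varepsilon+D/4$.

In both cases,
$$F_{s_0+2N}\le\max\{F_{s_0}-D/4,\ F^*+\varepsilon+D/4\}.\tag{11}$$
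Since $D\le\varepsilon\le1/2$, the next epoch also starts with loss at most $F_0+3/4$. Hence (11) holds for all epochs.

By (3), after $\lceil8L/D\rceil$ epochs every epoch starts with loss at most $F^*+\varepsilon+D/4$. From then on, $F_t\le F^*+\varepsilon+D/2\le F^*+2\varepsilon$. This takes $2N\lceil8L/D\rceil\le C_0K^5/\beta$ rounds, for $C_0$ a sufficiently large polynomial in $L$. ∎

## C. Separation Analysis

We use $\psi(0)=0$, $|\psi'|\le4$, and
$$\nabla V_{\pm,\rho}(\theta)=\mathbb E\Big[(f_\rho-y_\pm)\Big(1+\frac{\psi'(\theta\cdot x/B)}B\Big)x\Big]+\lambda\theta .\tag{12}$$
All $O(\cdot)$ constants are absolute, and matrix bounds are in operator norm.

### C.1 Proof of Theorem 3(i)

Let $\Theta=\{tu:|t|\le3/\lambda\}$. If $\rho$ is supported on $\Theta$, then $f_\rho$ depends only on $z$. For $\theta\in\Theta$, the gradient (12) is then parallel to $u$. The pooled objective is
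$$F(\rho)=\tfrac12\|f_\rho-h\|^2+\tfrac12\zeta^2+\int\omega\,d\rho,$$
so $\|f_\rho-h\|\le2$ on $\mathcal P_0$. We check the three assumptions.

*Smoothness.* The first two derivatives of $\sigma$ are bounded, the radius of $\Theta$ is polynomial in $R$, and the loss is quadratic. By Cauchy–Schwarz, Assumption 1 holds with $L=\mathrm{poly}(R)$, independently of $d$.

*Confinement.* On $\mathcal P_0$, the expectation in (12) has norm at most $(2+\zeta)(1+4/B)\le3$. A step from $\Theta$ therefore has norm at most $(1-\beta\lambda)3/\lambda+3\beta=3/\lambda$. Students made of teacher neurons also lie in $\Theta$.

*Diversity.* The part of $\nabla(V_\rho-\omega)$ that depends on $\theta$ has norm at most $8/B$, so we may take $G=16/B$. The two client gradients differ from their mean by
$$\mp\zeta\Big(1+\frac{\mathbb E[z^2\psi'(tz/B)]}{B}\Big)u .$$
Since $\zeta(1-4/B)\ge16/B$, Proposition 1 applies with $\gamma=\lambda$.

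The adapter with equal weights at $\pm BRu$ represents $h$ exactly. Its regularization cost is $\lambda B^2R^2/2=1/(2R)$. Hence $F^*\le\zeta^2/2+1/(2R)$.

Finally, $|\psi^{(j)}(0)|$ equals $1$ for odd $j$ and $2^j-1$ for even $j\ge2$. So Theorem 1(ii) applies with $k=1$ and $L=\mathrm{poly}(R)$. Corollary 1 with $\varepsilon=1/(4R)$ gives $\frac12\|f_{\rho_t}-h\|^2\le1/R$, with polynomial width and rounds. ∎

### C.2 Proof of Theorem 3(ii)

Consider the convex set of neuron configurations
$$\mathcal T=\{(\theta_i)_i:\ |\theta_i|\le5\text{ and }|\theta_i-\theta_j|\le4\text{ for all }i,j\}.$$
It contains the initialization. It is preserved by convex combinations and by changes of output weights. We show that client steps preserve it too.

Take a model in $\mathcal T$ and put $w=\sum_ip_i\theta_i$. Then
$$f(x)=w\cdot x+g(x),\qquad\|g\|\le20/B .$$
Let $|\theta|\le5$. Since $\mathbb E[h(x)x]=0$ and $\|f-y_\pm\|=O(1)$, equation (12) gives
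$$\nabla V_\pm(\theta)=w+O(1/B).\tag{13}$$
Differentiating (12),
$$\nabla^2V_\pm(\theta)=\lambda I+B^{-2}\,\mathbb E\big[(f-y_\pm)\,\psi''(\theta\cdot x/B)\,xx^\top\big].$$
Replacing $\psi''(\theta\cdot x/B)$ by $\psi''(0)$ changes the expectation by $O(1/B)$. After this replacement, the linear part of $f-y_\pm$ contributes zero by symmetry. The term $g$ contributes $O(1/B)$, and $h$ contributes $O(R^2e^{-R^2/2})$. Therefore
$$\nabla^2V_\pm(\theta)=\lambda I+O(B^{-3})=\lambda\big(I+O(1/R)\big).$$
For large $R$ and $0\le\beta\le1$, the map $\theta\mapsto\theta-\beta\nabla V_\pm(\theta)$ is thus nonexpansive on the ball of radius $5$. Pairwise distances stay at most $4$.

Next, $|\theta_i-w|\le4$. By (13), the updated neuron is
$$(1-\beta)\theta_i+\beta\big(\theta_i-w+O(1/B)\big),$$
which has norm at most $5$. So $\mathcal T$ is invariant.

Since $h$ is orthogonal to linear functions, every model in $\mathcal T$ satisfies
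$$\|f-h\|\ge\|w\cdot x-h\|-\|g\|\ge\|h\|-20/B .$$
For large $R$, the square of the right side is at least $1-1/R$. ∎
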